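\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\Bh}{\hat{B}}
\newcommand{\Gh}{\hat{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bfo}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{Size-independent eigenvalue bounds for highly cyclic structure in digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cyclic region of a directed graph can be detected through an eigenvalue of the transition matrix near a root of unity. Klymko and Sanders showed that, for a 3-cyclic region with $C$ vertices and noise level $\eta$, this eigenvalue moves by at most $2C^{1/4}\eta+O(\eta^2)$, where the remainder depends on the whole graph. We prove a bound with no size factor, no remainder and no spectral gap assumption. If the noise edges are scaled by $t\in[0,1]$, there is an eigenvalue within $K\eta$ of the root for all $t$ outside a set of measure $9e^{-K/5}$. This holds for every cycle length and every surrounding graph. Exceptional values of $t$ do occur, and the exponential estimate is optimal up to the constant in the exponent. For a given graph we deduce a deterministic bound that is logarithmic in the eigenvector condition number. We also show that in a simple digraph a random change of the edge weights, made without knowledge of the region, produces an eigenvalue within $O(\eta\log C)$ with high probability.
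\end{abstract}

\section{Introduction}

Directed networks often contain groups of vertices that are visited in a fixed cyclic order. Such groups need not be dense, so methods designed for ordinary communities can miss them. They do affect the spectrum of the random walk: a closed region of period $k$ contributes every $k$th root of unity as an eigenvalue. In practice the region is neither closed nor exactly periodic, and it lies inside a much larger graph about which little is known. One then needs to know how far these eigenvalues can move.

Klymko and Sanders \cite{KS} proposed this way of finding cyclic regions and gave the first answer. They take a digraph consisting of a 3-cyclic component with $C$ vertices and a second component, assume that $\theta=\exp(2\pi\iota/3)$ is a simple eigenvalue, and add noise edges that make up at most a fraction $\eta$ of each out-degree. Their main perturbation result \cite[Theorem 5.1]{KS} provides an eigenvalue $\lambda$ of the new transition matrix with
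\begin{equation}\label{eq:KS}
|\lambda-\theta|<2C^{1/4}\eta+O(\eta^2).
\end{equation}
They observe that the remainder grows when the second component has cyclic structure of its own, and they ask for bounds that apply to larger regions. Van Lierde, Chow and Delvenne \cite{VCD} obtained a first-order bound for graphs that are block-cyclic as a whole, again with an unspecified remainder.

Bounds without a remainder have so far depended on the number $n$ of vertices in the whole graph. Szehr's resolvent estimate for power-bounded matrices \cite{Sz}, which improves that of Davies and Simon \cite{DS}, implies $|\lambda-\theta|=O(n\eta)$. For the eigenvalue $1$, Mehta and Schulman \cite{MS} proved a comparable inequality between spectral gap and edge expansion, and showed that a power of $n$ must be lost in it. Dimension-free results are available if the transition matrix is replaced by a Hermitian rotated Laplacian, as in the Cheeger inequalities of Lange, Liu, Peyerimhoff and Post \cite{LLPP} and Vadhan and Zhang \cite{VZ}. They do not locate the eigenvalues of the transition matrix.

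In this work we show that the transition matrix itself obeys a dimension-free bound once the strength of the noise is allowed to vary. Scale the noise edges by $t\in[0,1]$. Theorem~\ref{thm:main} gives an eigenvalue with
\[
|\lambda-\theta|<K\eta\qquad\text{for all $t$ outside a set of measure at most } 9e^{-K/5}.
\]
No assumption is made on the sizes, the mixing times or the spectra of the region and its surroundings. An exceptional set is unavoidable: we construct weighted digraphs with $C=3$ and arbitrarily small $\eta$ that have no eigenvalue within $1/8$ of $\theta$. For the given graph, that is, for $t=1$, we obtain the bound $(13+5\log\kappa)\eta$, where $\kappa$ is the eigenvector condition number. The Bauer--Fike theorem \cite{BF} gives $2\kappa\eta$ here. Finally, for simple digraphs, a random change of all edge weights replaces the right side of \eqref{eq:KS} by $O(\eta\log C)$.

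The proof lets $t$ be complex and uses Vesentini's theorem that the logarithm of the spectral radius is subharmonic \cite{Ve}. This is a standard tool of spectral theory \cite{Au,Ra}, and the potential-theoretic estimates that we combine with it are of a classical kind. Tang and Zworski \cite{TZ} used the maximum principle in a related way to pass from quasimodes to resonances. Random perturbation is also a known remedy for non-normality \cite{BGKS}, where every entry is perturbed and the estimates depend on $n$. Our examples follow \cite{MS} in hiding an approximate eigenvalue in a nilpotent matrix. The slow change of basis that produces them is in the spirit of Berg's technique \cite{Be} and of the Hessenberg constructions of Laffey \cite{La} and Mehta \cite{Me}.

Section~\ref{sec:def} fixes the notation, and Section~\ref{sec:mot} shows by example why a first-order expansion is not enough. Section~\ref{sec:pure} treats the noiseless case. The new bounds are proved in Section~\ref{sec:fuzzy}, and Section~\ref{sec:ex} shows that they have the right form. Section~\ref{sec:conc} lists what remains open.

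\section{Definitions and Notation}\label{sec:def}

Digraphs are finite and have positive edge weights. Loops and parallel edges are allowed. A {\em simple} digraph has neither, and all of its weights equal $1$. The {\em transition matrix} is the weighted adjacency matrix with each row divided by its sum. We write $\sigma(P)$ for the spectrum of a matrix $P$ and $\|P\|$ for its largest absolute row sum. Eigenvalues are counted with algebraic multiplicity. The Lebesgue measure of $\cE\subset\mathbb{R}$ is $|\cE|$, logarithms are natural, and $\iota^2=-1$.

The edges of a digraph $\Gh$ are divided into {\em base edges}, with adjacency matrix $A$, and {\em noise edges}, with adjacency matrix $N$. Put $d_i=(A\bfo)_i$, $\nu_i=(N\bfo)_i$ and $\eta_i=\nu_i/(d_i+\nu_i)$. We always assume that $d_i>0$. The {\em noise level} is at most $\eta>0$ if $\eta_i\le\eta$ for all $i$.

\begin{definition}{\sc (Cyclic Region)}
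A {\em $k$-cyclic region} is a nonempty set of vertices $S$ with a partition $S=V_0\cup\dots\cup V_{k-1}$ such that every base edge starting in $V_l$ ends in $V_{(l+1)\bmod k}$.
\end{definition}

Multiplying the weights of the noise edges by $t$ gives the transition matrix
\[
B(t)=\diag(d_i+t\nu_i)^{-1}(A+tN).
\]
Thus $B=B(0)$ belongs to the base graph and $\Bh=B(1)$ belongs to $\Gh$. For $0\le t\le1$, the noise edges carry the fraction $t\nu_i/(d_i+t\nu_i)\in[t\eta_i,\eta_i]$ of row $i$. Hence
\begin{equation}\label{eq:lip}
\|B(t)-\Bh\|\le2(1-t)\eta .
\end{equation}

The setting of \eqref{eq:KS} is a special case with $k=3$. Our definition places no condition on edges that start outside $S$, so all of these may be declared base edges without changing $\Bh$. In bounds on $\Bh$, the inequality $\eta_i\le\eta$ is therefore needed only for $i\in S$.

\section{A Motivating Example}\label{sec:mot}

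Let $\theta=\exp(2\pi\iota/3)$. One might hope that the remainder in \eqref{eq:KS} is small whenever $\theta$ is far from the other eigenvalues of $B$. This is not so.

\begin{example}{\bf (A Triangle with a Detour)}\label{ex:detour}
Take a directed triangle $0\to1\to2\to0$ and a directed path on $\ell\equiv1\pmod 3$ further vertices, the last of which points to $0$. Add a noise edge from $2$ to the start of the path, carrying the fraction $\eta$ of the out-weight of $2$. The spectrum of $B$ is $\{0,1,\theta,\bar\theta\}$ for every $\ell$. The nonzero eigenvalues of $\Bh$ solve $\lambda^3=1-\eta+\eta\lambda^{-\ell}$. For fixed $\ell$, the solution that tends to $\theta$ as $\eta\to0$ satisfies
\[
\lambda^3=1+(\bar\theta-1)\eta-\frac{\ell}{3}\,\bar\theta(\bar\theta-1)\eta^2+O(\eta^3).
\]
\end{example}

The quadratic term exceeds the linear term once $\ell>3/\eta$. The range in which the expansion is useful is therefore set by the surrounding graph, even when the region has three vertices and its eigenvalue is well isolated. For this reason our argument does not follow any single eigenvalue.

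\section{The purely cyclic case}\label{sec:pure}

We need only one well-known fact about the base graph; compare \cite[Section 4]{KS}.

\begin{lemma}\label{lem:pure}
If there are $q$ pairwise disjoint $k$-cyclic regions and $\theta^k=1$, then $\theta$ is an eigenvalue of $B$ of multiplicity at least $q$.
\end{lemma}

\begin{proof}
No base edge leaves a region, so $B$ is block triangular with one diagonal block for each region and one for the remaining vertices. The vector equal to $\theta^l$ on $V_l$ is an eigenvector of the block of its region, with eigenvalue $\theta$.
\end{proof}

\begin{remark}{\sc (The First-Order Term)}
In the setting of \eqref{eq:KS}, the eigenvectors of $B$ for $\theta$ can be scaled so that $\|\bx\|_\infty=\|\by\|_1=\by^*\bx=1$. The usual first-order term $\by^*(\Bh-B)\bx$ then has modulus at most $2\eta$, by \eqref{eq:lip}. So the factor $C^{1/4}$ can be removed from the leading term by a change of norm. The difficulty lies in the remainder.
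\end{remark}

\section{The fuzzy cyclic case}\label{sec:fuzzy}

\subsection{Noise of variable strength}

We study $B(t)$ for complex $t$ in the disc
\[
\Omega=\{t\in\mathbb{C}:|t-1|<\sqrt e\,\},
\]
which contains $[0,1]$. The first lemma shows that the spectrum stays close to the closed unit disc. The second builds a harmonic function that measures distance from $\theta$. The third says that a nonnegative superharmonic function which is small at $0$ can be large only on a very small part of $[0,1]$.

\begin{lemma}\label{lem:norm}
If the noise level is at most $\eta\le0.183$, then $B(t)$ is holomorphic on $\Omega$ and $\|B(t)\|<1+1.95\eta$ there.
\end{lemma}

\begin{proof}
For $t\in\Omega$ we have $2(|t|-\re t)=|t-1|^2-(|t|-1)^2<e$ and
\[
\frac{\re(d_i+t\nu_i)}{d_i+\nu_i}=1+\eta_i\re(t-1)\ge1-0.183\sqrt e>0.698 .
\]
Thus no denominator vanishes, and the absolute sum of row $i$ is
\[
\frac{d_i+|t|\nu_i}{|d_i+t\nu_i|}\le\frac{d_i+|t|\nu_i}{d_i+\nu_i\re t}
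=1+\frac{\eta_i(|t|-\re t)}{1+\eta_i\re(t-1)}\le1+\frac{e/2}{0.698}\,\eta<1+1.95\eta .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:psi}
Let $|\theta|=1$ and $0<\delta<r$. On the half-plane $\cH=\{\lambda:\re(\bar\theta\lambda)<1+\delta\}$ there is a positive harmonic function $\psi$ such that $\psi(\lambda)\ge1$ whenever $|\lambda-\theta|\ge r$, and $\psi(\theta)\le4\delta/(\pi r)$.
\end{lemma}

\begin{proof}
The boundary of $\cH$ cuts a chord, with endpoints $z_1$ and $z_2$, from the circle $|\lambda-\theta|=r$. Let $\omega(\lambda)\in(0,\pi)$ be the angle that the chord subtends at $\lambda\in\cH$. For a suitable order of the endpoints this is $\arg((\lambda-z_1)/(\lambda-z_2))$, so it is harmonic. With $\alpha=\arcsin(\delta/r)$ we have $\omega(\theta)=\pi-2\alpha$. By the inscribed angle theorem, $\omega\le\pi/2-\alpha$ on and outside the circle. Set $\psi=(\pi-\omega)/(\pi/2+\alpha)$. It remains to check that
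\[
\psi(\theta)=\frac{4\alpha}{\pi+2\alpha}\le\frac{4\sin\alpha}{\pi}.
\]
This follows from $\sin\alpha\ge\alpha(1-\alpha^2/6)$, because $\alpha(\pi+2\alpha)\le\pi^2<12$ gives $(\pi+2\alpha)(1-\alpha^2/6)\ge\pi$.
\end{proof}

\begin{lemma}\label{lem:pot}
Let $h\ge0$ be continuous and superharmonic on $\Omega$, with $h(0)\le\epsilon$ for some $\epsilon>0$. If $h\ge1$ on a compact set $\cE\subset[0,1]$, then $|\cE|\le9\exp(-1/(2\epsilon))$.
\end{lemma}

\begin{proof}
Assume $|\cE|>0$. For $s\in[0,1]$ the Green function of $\Omega$ is
\[
g(t,s)=\log\frac{|e-(t-1)(s-1)|}{\sqrt e\,|t-s|}.
\]
The potential $U(t)=|\cE|^{-1}\int_{\cE}g(t,s)\,ds$ is continuous on $\overline\Omega$, harmonic on $\Omega\setminus\cE$, and zero on $\partial\Omega$. For $t,s\in[0,1]$ we have $g(t,s)\le\log(\sqrt e/|t-s|)$. Among sets of a given measure, the integral of this bound is largest over an interval centered at $t$. Hence
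\[
U(t)\le\frac1{|\cE|}\int_{-|\cE|/2}^{|\cE|/2}\log\frac{\sqrt e}{|y|}\,dy=\log\frac{2e^{3/2}}{|\cE|}=:M\qquad(0\le t\le1).
\]
The function $Mh-U$ is superharmonic on $\Omega\setminus\cE$, is nonnegative on $\cE$, and has nonnegative lower limits on $\partial\Omega$. By the minimum principle it is nonnegative on $\Omega$. On the other hand,
\[
g(0,s)=\log\frac{e-1+s}{\sqrt e\,s}\ge\frac12\qquad(0<s\le1).
\]
Therefore $M\epsilon\ge U(0)\ge1/2$. The claim follows because $2e^{3/2}<9$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\Gh$ have a $k$-cyclic region and noise level at most $\eta$, and let $\theta^k=1$. Then, for every $K>0$,
\begin{equation}\label{eq:main}
\big|\{t\in[0,1]:\dist(\theta,\sigma(B(t)))\ge K\eta\}\big|\le9e^{-K/5}.
\end{equation}
In particular,
\[
\int_0^1\dist(\theta,\sigma(B(t)))\,dt\le16\eta .
\]
More generally, suppose that there are $q$ pairwise disjoint $k$-cyclic regions, and let $1\le j\le q$. The set of $t\in[0,1]$ for which $B(t)$ has at most $q-j$ eigenvalues in the disc $|\lambda-\theta|<K\eta$ has measure at most $9e^{-jK/(5q)}$.
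\end{theorem}

\begin{proof}
We prove the last statement, of which \eqref{eq:main} is the case $q=j=1$. Call the set in question $\cE$. It is compact, since eigenvalues depend continuously on $t$ and the disc is open. If $K\le5\log9$, the bound is at least $1$. If $K\eta>2$, the disc contains the whole spectrum and $\cE$ is empty. We may therefore assume that $K>5\log9$ and $\eta\le2/(5\log9)<0.183$.

Take $\cH$ and $\psi$ from Lemma~\ref{lem:psi} with $\delta=1.95\eta$ and $r=K\eta$. By Lemma~\ref{lem:norm}, the eigenvalues $\lambda_1(t),\dots,\lambda_n(t)$ of $B(t)$ lie in $\cH$ for all $t\in\Omega$. Define the positive continuous function
\[
h(t)=\min_{I\subset\{1,\dots,n\},\ |I|=q}\ \sum_{i\in I}\psi(\lambda_i(t)).
\]
We claim that $h$ is superharmonic. Write $\psi=\re\Psi$ with $\Psi$ holomorphic on $\cH$. By the Cauchy integral formula, the matrix $\exp(-\Psi(B(t)))$ depends holomorphically on $t$, and so does its $q$th exterior power. The eigenvalues of this power are the numbers $\exp(-\sum_{i\in I}\Psi(\lambda_i(t)))$ with $|I|=q$, so its spectral radius is $e^{-h(t)}$. Vesentini's theorem \cite{Ve,Ra} states that the logarithm of the spectral radius of a holomorphic matrix-valued function is subharmonic. This proves the claim.

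By Lemma~\ref{lem:pure}, $h(0)\le q\psi(\theta)\le7.8q/(\pi K)$. If $t\in\cE$, then among any $q$ eigenvalues of $B(t)$ at least $j$ lie outside the disc, so $h(t)\ge j$. Applying Lemma~\ref{lem:pot} to $h/j$ gives
\[
|\cE|\le9\exp\left(-\frac{\pi jK}{15.6\,q}\right)\le9e^{-jK/(5q)} .
\]
Finally, \eqref{eq:main} bounds the mean distance by $\eta\int_0^\infty\min(1,9e^{-K/5})\,dK=(5\log9+5)\eta<16\eta$.
\end{proof}

The theorem does not require $\theta$ to be simple or isolated. The surrounding graph may contain any number of other cyclic or nearly cyclic regions, which is the situation in which the remainder in \eqref{eq:KS} deteriorates. Taking $j=\lceil q/2\rceil$ shows that, for most $t$, more than $q/2$ eigenvalues lie within $O(\eta)$ of $\theta$, uniformly in $q$.

\subsection{Bounds for a given digraph}

Usually only $\Gh$ is observed, and its noise edges are not marked. The exceptional set in Theorem~\ref{thm:main} is small enough to give two results for this situation. The first involves no randomness and no change of weights.

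\begin{theorem}\label{thm:kappa}
Let $S$ be a $k$-cyclic region with $\eta_i\le\eta$ for $i\in S$, and let $\theta^k=1$. Suppose that $X^{-1}\Bh X$ is diagonal, and put $\kappa=\|X\|\,\|X^{-1}\|$. Then
\[
\dist(\theta,\sigma(\Bh))<(13+5\log\kappa)\,\eta .
\]
\end{theorem}

\begin{proof}
Declare all edges that start outside $S$ to be base edges. For $K=11+5\log\kappa$ we have $9e^{-K/5}<1/\kappa$. By Theorem~\ref{thm:main}, there is a $t\in[1-1/\kappa,1]$ for which $B(t)$ has an eigenvalue $\lambda$ with $|\lambda-\theta|<K\eta$. The Bauer--Fike theorem \cite{BF} places an eigenvalue of $\Bh$ within $\kappa\|B(t)-\Bh\|$ of $\lambda$. By \eqref{eq:lip}, this distance is at most $2\eta$.
\end{proof}

The second result has no condition number. It uses the fact that a cyclic region remains cyclic under any change of the edge weights.

\begin{theorem}\label{thm:random}
Let $S$ be a $k$-cyclic region with $\eta_i\le\eta$ for $i\in S$, let $\theta^k=1$, and suppose that $m\ge1$ noise edges start in $S$. Fix $\epsilon,\beta\in(0,1)$. Multiply the weight of every edge of $\Gh$ by an independent random number, uniform on $[1-\epsilon,1]$, and let $\tilde B$ be the resulting transition matrix. With probability at least $1-\beta$,
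\begin{equation}\label{eq:random}
\dist(\theta,\sigma(\tilde B))<\frac{5\eta}{1-\epsilon}\,\log\frac{9m}{\epsilon\beta}.
\end{equation}
If $\Gh$ is simple and $C=|S|$, then $m$ may be replaced by $C^2$.
\end{theorem}

\begin{proof}
Declare all edges that start outside $S$ to be base edges, and condition on the multipliers of the base edges. Let $\xi_1,\dots,\xi_m$ be the remaining multipliers. Their joint density is $\epsilon^{-m}$. On the part of the cube where $\xi_p$ is the largest coordinate, substitute $t=\xi_p$ and $v_i=\xi_i/t$ for $i\ne p$, and put $v_p=1$. The Jacobian is $t^{m-1}\le1$, and each $v_i$ lies in $[1-\epsilon,1]$.

Fix $v$. Then $\tilde B$ is the matrix $B(t)$ of the digraph whose base edges have their new weights and whose noise edges have been multiplied by $v_1,\dots,v_m$. This digraph has noise level at most $\eta/(1-\epsilon)$. By Theorem~\ref{thm:main}, the values of $t$ with $\dist(\theta,\sigma(\tilde B))\ge K\eta/(1-\epsilon)$ have measure at most $9e^{-K/5}$. Integrating over $v$ and summing over $p$, we bound the probability of this event by
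\[
m\cdot\epsilon^{-m}\cdot\epsilon^{m-1}\cdot9e^{-K/5}=\frac{9m}{\epsilon}e^{-K/5}.
\]
The choice $K=5\log(9m/(\epsilon\beta))$ gives \eqref{eq:random}.

If $\Gh$ is simple and $\eta\le1/2$, then $\nu_i\le d_i\le C$ for $i\in S$, so $m\le C^2$. If $\eta>1/2$, the stated bound exceeds $2$ and holds trivially.
\end{proof}

The reweighting does not depend on $S$, $k$ or $\eta$, and it preserves the sparsity pattern. With $\epsilon=1/2$, the bound for a simple digraph is $10\eta\log(18C^2/\beta)$, whatever the size of the surrounding graph.

\subsection{Spectral coordinates}

The eigenvector is used in \cite{KS} to embed the vertices in the plane. Their Theorem 5.2 bounds the distance from a root of unity for vertices a few steps away from an entry of largest modulus. The radius given there does not tend to zero as the eigenvalue approaches $\theta$. A standard martingale argument gives a version along random walks in which it does.

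\begin{theorem}\label{thm:embed}
Let $P$ be a transition matrix and $P\bx=\lambda\bx$, where $|\lambda-\theta|\le r$ and $|\theta|=1$. Scale $\bx$ so that $x_i=1=\|\bx\|_\infty$ at some vertex $i$, and let $i=i_0,i_1,\dots$ be the random walk from $i$. For every $\ell\ge1$ and $a>0$,
\[
\Pr\Big(\max_{0\le j\le\ell}|x_{i_j}-\theta^j|\ge a\Big)\le\frac{2\ell r}{a^2}.
\]
\end{theorem}

\begin{proof}
Put $y_j=1-\re(\bar\theta^jx_{i_j})\ge0$, so that $|x_{i_j}-\theta^j|^2\le2y_j$. Given the first $j$ steps, the expectation of $y_{j+1}$ is $1-\re(\bar\theta^{j+1}\lambda x_{i_j})\le y_j+r$. Thus $y_j+(\ell-j)r$, for $0\le j\le\ell$, is a nonnegative supermartingale starting at $\ell r$. The maximal inequality gives the claim.
\end{proof}

Let $\theta=\exp(2\pi\iota/k)$ with $k\ge2$, and let $a=\sin(\pi/k)$. The open discs of radius $a$ about the $k$th roots of unity are disjoint, so they define $k$ classes of vertices. With probability at least $1/2$, the walk from $i$ visits these classes in cyclic order for $\lfloor a^2/(4r)\rfloor$ steps. Theorem~\ref{thm:main} allows $r=O(\eta)$ for most $t$. The classes need not be those of $S$, since the surrounding graph may have stronger cyclic structure elsewhere.

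\section{Extremal examples}\label{sec:ex}

We now show that exceptional values of $t$ exist and can fill an interval of length $e^{-O(K)}$. The first step is a nilpotent matrix close to one with eigenvalue $1$. Its order will be large, but one of its rows is annihilated after only $O(L)$ steps, and this determines the length of the interval. Let $Z^0$ denote the matrix, indexed by $0,\dots,n_0$, whose row $0$ is $\be_0^T$ and whose row $\ell\ge1$ is $\be_{\ell-1}^T$.

\begin{lemma}\label{lem:Z}
For every integer $L\ge2$ there are an $n_0$ and a rational nilpotent matrix $Z$ such that $\|Z-Z^0\|\le2/L$ and $\be_0^TZ^{2L-1}=0$.
\end{lemma}

\begin{proof}
Let $\cA$ be the Banach algebra of power series $g=\sum g_jx^j$ with $\|g\|_1=\sum|g_j|<\infty$, and let $Yg=(g-g(0))/x$. Put
\[
a=1-\frac1L,\qquad p=\frac1L\sum_{j=L}^{2L-1}(ax)^j,\qquad u=\frac{1-p}{1-ax}.
\]
Since $p(1/a)=1$, the function $u$ is a polynomial of degree $2L-2$, and $u(0)=1$. Since $\|p\|_1\le a^L\le e^{-1}$, it has no zero in the closed unit disc. So $1/u$ and its derivative belong to $\cA$. We have $Yu=fu$, where
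\[
f=\frac{1-1/u}{x}=a-\frac{(ax)^L-(ax)^{2L}}{Lx(1-p)},\qquad
\|f-1\|_1\le\frac1L\left(1+\frac{e^{-1}+e^{-2}}{1-e^{-1}}\right)<\frac{1.8}{L}.
\]

For a large integer $H$, put $s_\ell=\max(0,1-\ell/H)$ and $b_\ell=x^\ell u(s_\ell x)$. Each $b_\ell$ has lowest term $x^\ell$, and $b_\ell=x^\ell$ for $\ell\ge H$. With $n_0=H+2L$, the polynomials $b_0,\dots,b_{n_0}$ therefore form a basis of the polynomials of degree at most $n_0$. Define $Z$ by $Yb_\ell=\sum_jZ_{\ell j}b_j$. It is rational, and it is nilpotent because $Y$ lowers degrees. Also $\be_0^TZ^{2L-1}=0$, because $b_0=u$ and $Y^{2L-1}u=0$.

To estimate $Z$, define a bounded injective operator $\Phi$ on $\cA$ by $\Phi x^\ell=b_\ell$. We have $\|u(sx)-u(s'x)\|_1\le|s-s'|\,\|u'\|_1$ for $s,s'\in[0,1]$. Hence, whenever $g'\in\cA$,
\begin{equation}\label{eq:slow}
\|\Phi(x^\ell g)-gb_\ell\|_1=\Big\|\sum_jg_jx^{\ell+j}\big(u(s_{\ell+j}x)-u(s_\ell x)\big)\Big\|_1\le\frac{\|g'\|_1\|u'\|_1}{H}.
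\end{equation}
Define $\Gamma x^\ell=x^\ell/u(s_\ell x)$, an operator of norm at most $\|1/u\|_1$. Taking $g=1/u(s_\ell x)$ in \eqref{eq:slow} shows that $\Phi\Gamma-I$ has norm at most $\|(1/u)'\|_1\|u'\|_1/H$. This is at most $1/2$ for large $H$. Then $\Phi$ is invertible, and its inverse has norm at most $2\|1/u\|_1$.

Row $\ell$ of $Z$ is the coefficient sequence of $\Phi^{-1}Yb_\ell$. For $\ell\ge1$, the polynomial $Yb_\ell=x^{\ell-1}u(s_\ell x)$ is within $\|u'\|_1/H$ of $\Phi x^{\ell-1}$. By \eqref{eq:slow}, $Yb_0=fb_0$ is within $\|f'\|_1\|u'\|_1/H$ of $\Phi f$. Thus $\|Z-Z^0\|\le1.8/L+O(1/H)$, with a constant depending only on $L$. It suffices to take $H$ large.
\end{proof}

Next we make the links between state $0$ and the other states weak in both directions. Put $\varphi(y)=\max(y,-2y)$, a subadditive function with $|y|\le\varphi(y)\le2|y|$.

\begin{lemma}\label{lem:T}
For every integer $L\ge20$ there is a rational nilpotent matrix $T$, with two distinguished indices $0$ and $*$, such that:
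\begin{enumerate}
\item[(a)] $\sum_j\varphi(T_{ij})<1$ for every $i$;
\item[(b)] $T_{00}\ge1-19/L$, $T_{0*}>0$, and row $0$ has no other nonzero entries;
\item[(c)] $|T_{i0}|\le8/L$ for $i\ne0$;
\item[(d)] rows $0$ and $*$ of $T^{2L}$ vanish.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $Z$ from Lemma~\ref{lem:Z}. Let $W=I-(\bfo-\be_0)\be_0^T$, so that $W^{-1}=I+(\bfo-\be_0)\be_0^T$ and both matrices have norm $2$. The matrix $WZ^0W^{-1}$ is $Z^0$ with its row $1$ replaced by zero, and $Z'=WZW^{-1}$ lies within $8/L$ of it. Since $\be_0^TW=\be_0^T$, we still have $\be_0^T(Z')^{2L-1}=0$. Row $0$ of $Z'$ is $(\sum_jZ_{0j},Z_{01},\dots,Z_{0n_0})$, so it can be written as
\[
Z'_{00}\be_0^T+\frac8L\bc^T,\qquad|Z'_{00}-1|\le\frac2L,\quad c_0=0,\quad\|\bc\|_1\le\frac14 .
\]
Form $R$ from $Z'$ by appending a zero column $*$ and replacing row $0$ by $Z'_{00}\be_0^T+(8/L)\be_*^T$. Form $F$ from the identity by appending the row $\bc^T$, with index $*$. Then $RF=Z'$. Set $T=FR/(1+17/L)$.

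Since $(FR)^{j+1}=F(Z')^jR$, the matrix $T$ is nilpotent and row $0$ of $T^{2L}$ vanishes. The sum of $\varphi$ over a row of $FR$ is at most $1+10/L$ for row $0$, at most $1+16/L$ for rows $1,\dots,n_0$, and at most $2\cdot\frac14(1+8/L)<1$ for row $*$. This gives (a). We have $T_{00}\ge(L-2)/(L+17)$, which gives (b). The entries $Z'_{i0}$ with $i\ne0$ have modulus at most $8/L$, and the entry $(FR)_{*0}$ is a combination of them with coefficients $c_i$. This gives (c). Finally,
\[
0=\be_0^TT^{2L+1}=T_{00}\be_0^TT^{2L}+T_{0*}\be_*^TT^{2L}
\]
gives (d).
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $\theta=\exp(2\pi\iota/3)$, let $K\ge7$ be an integer, and let $r\in(0,1/8]$ be rational. There is a strongly connected weighted digraph, with a 3-cyclic region $S$ of three vertices and noise level $\eta\le r/K$, for which the following hold.
\begin{enumerate}
\item[(i)] $\dist(\theta,\sigma(B(t)))>r\ge K\eta$ for every $t\in[1-e^{-53K},1]$.
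\item[(ii)] Its edges can be split into parallel copies, with $m\ge e^K$ noise edges in all, so that the reweighting of Theorem~\ref{thm:random} with $\epsilon=1/2$ gives $\dist(\theta,\sigma(\tilde B))>\frac1{107}\eta\log m$ with probability at least $1/2$.
\end{enumerate}
Statement (i) also holds for a simple digraph with a larger region.
\end{theorem}

\begin{proof}
Put $L=38K$ and $\gamma=2r$, and take $T$ from Lemma~\ref{lem:T}. Define a rational stochastic matrix $Q$ as follows. Row $0$ has the two entries $Q_{00}=T_{00}$ and $Q_{0*}=1-T_{00}$. In each other row $i$, start with the entries $\varphi(T_{ij})$ and share the positive deficit equally among the columns $j\ne0$. Then $Q_{ij}\ge\varphi(T_{ij})$ for all $i,j$.

The vertices of the digraph are the pairs $(l,i)$ with $l\in\mathbb{Z}_3$ and $i$ an index of $T$. The weights are
\[
\Bh_{(l,i),(l',j)}=\begin{cases}
(1-\gamma)I_{ij}+\gamma(Q_{ij}+2T_{ij})/3,&l'=l+1,\\
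\gamma(Q_{ij}-T_{ij})/3,&l'\ne l+1.
\end{cases}
\]
They are nonnegative and each row sums to $1$. Let $S=\mathbb{Z}_3\times\{0\}$ and $S^*=\mathbb{Z}_3\times\{*\}$. The edges that start in $S$ are the three edges $(l,0)\to(l+1,0)$ and nine edges from $S$ to $S^*$. We take these nine as the noise edges. Then $S$ is a 3-cyclic region, and $\eta=\gamma(1-T_{00})\le38r/L=r/K$. All weights between vertices outside $S$ are positive. Since $T$ is nilpotent and $T_{00}\ne0$, some $T_{i0}$ with $i\ne0$ is nonzero. Hence some edge enters $S$, and the digraph is strongly connected.

The Fourier transform in $l$ splits $\Bh$ into three blocks,
\[
B_1=(1-\gamma)I+\gamma Q,\qquad B_\zeta=\zeta\big((1-\gamma)I+\gamma T\big)\quad(\zeta=\theta,\bar\theta).
\]
Let $|\lambda-\theta|\le r$. Then $|\lambda-(1-\gamma)\theta|\ge r$, while $|\lambda-(1-\gamma)\zeta|\ge\sqrt3-3r>1+\gamma$ for $\zeta=1,\bar\theta$. It follows that $\|(\lambda I-B_1)^{-1}\|\le1$. For $\zeta\ne1$, nilpotency gives the finite sum
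\[
(\lambda I-B_\zeta)^{-1}=\sum_{j\ge0}\frac{(\gamma\zeta T)^j}{(\lambda-(1-\gamma)\zeta)^{j+1}}.
\]
By (d) and $\|T\|\le1$, its entries in rows $0$ and $*$ have modulus at most $r^{-1}\sum_{j<2L}2^j<4^L/r$. So $\lambda I-\Bh$ is invertible, and the entries of its inverse in the rows $S\cup S^*$ have modulus at most $4^L/r$.

Call a matrix $\Delta$ {\em admissible} if it is supported on the rows $S$ and the columns $S\cup S^*$, and $\|\Delta\|\le2\eta\,4^{-L}$. In that case $\Delta(\lambda I-\Bh)^{-1}$ vanishes outside the rows $S$, and its $S\times S$ block has norm at most $6\eta/r\le6/K<1$. Therefore $I-\Delta(\lambda I-\Bh)^{-1}$ is invertible. We conclude that
\begin{equation}\label{eq:stable}
\dist(\theta,\sigma(\Bh+\Delta))>r\qquad\text{for every admissible }\Delta.
\end{equation}
By \eqref{eq:lip}, $B(t)-\Bh$ is admissible for $1-4^{-L}\le t\le1$. Since $4^{-L}\ge e^{-53K}$, this proves (i).

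For (ii), put $y=4^{-L}/3$ and split each of the twelve edges starting in $S$ into $y^{-2}$ equal copies. Then $m=81\cdot16^L$, so $K\le\log m\le107K$. The reweighting multiplies the total weight of each of the twelve bundles by an average with mean $3/4$ and variance $y^2/48$. By Chebyshev's inequality, with probability at least $3/4$ all twelve averages are within $y$ of $3/4$. Any two of them then have ratio at most $1+3y$. In each row of $S$, the noise entries change by at most $3y\eta$ in total, and so does the remaining entry. As $6y\eta=2\eta\,4^{-L}$, the change in these rows is admissible.

The admissible matrices form a compact set, so \eqref{eq:stable} survives all sufficiently small changes in the other rows. Split the other edges into so many equal copies that, by the law of large numbers, their rows change this little with probability at least $3/4$. With probability at least $1/2$, the distance then exceeds $r\ge K\eta\ge\eta\log m/107$.

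To obtain a simple digraph, let $d$ be a common denominator of the entries of $\Bh$. Replace each vertex $v$ by $\{v\}\times\mathbb{Z}_d$. Join $(v,z)$ to $(v',z+s)$ for $1\le s\le d\Bh_{vv'}$, and let each new edge inherit the type of $v\to v'$. There are no loops because $\Bh_{vv}<1$. The set $S\times\mathbb{Z}_d$ is a 3-cyclic region, and the noise level is unchanged. The new matrix $B(t)$ splits over the characters of $\mathbb{Z}_d$, and the trivial character gives the old $B(t)$. A sum of $d\Bh_{vv'}$ consecutive values of any other character has modulus at most $d\min(\Bh_{vv'},1-\Bh_{vv'})$. Every row of $\Bh$ has an entry of size at least $1-\gamma$. For $t\in[0,1]$, the other blocks therefore have norm at most $2\gamma/(1-\eta)<7/8\le1-r$, and none of their eigenvalues lies within $r$ of $\theta$.
\end{proof}

Part (i) shows that \eqref{eq:main} would be false with $e^{-54K}$ in place of $e^{-K/5}$, whatever the prefactor. Part (ii) shows that the logarithm in \eqref{eq:random} is necessary when parallel edges are allowed.

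\begin{remark}{\sc (The Remainder in \eqref{eq:KS})}
The weighted example has the form assumed in \cite{KS}. Deleting the edges between $S$ and its complement leaves a triangle and a strongly connected aperiodic graph. By (c), a vertex outside $S$ loses the fraction $\gamma Q_{i0}\le32r/L\le r/K$ of its out-weight, so the noise level is at most $r/K$ in that sense as well. Take $r=1/8$ and let $K\to\infty$. Then $C=3$ and $\eta\to0$, while no eigenvalue of $\Bh$ comes within $1/8$ of $\theta$. For weighted digraphs, the remainder in \eqref{eq:KS} thus has no bound in terms of $C$ and $\eta$ that tends to zero with $\eta$. A uniform theorem has to exclude some weights, as Theorems~\ref{thm:main} and~\ref{thm:random} do, or use further information about the graph, as Theorem~\ref{thm:kappa} does.
\end{remark}

\section{Conclusions and Further Work}\label{sec:conc}

A cyclic region with noise level $\eta$ typically produces an eigenvalue within $O(\eta)$ of each of its roots of unity, whatever its size and whatever surrounds it. The surrounding graph can push all eigenvalues to distance $K\eta$, but only for a set of noise strengths that is exponentially small in $K$, and this estimate has the right order. A random reweighting removes the obstruction at a logarithmic cost.

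Several questions remain. The best constant in the exponent of \eqref{eq:main} lies between $1/5$ and $53$, and we have not determined it. We have shown that the logarithm in Theorem~\ref{thm:random} is necessary only for digraphs with parallel edges. We do not know whether random deletion of edges can replace random reweighting, or whether the maximum in the definition of $\eta$ can be replaced by an average. It would also be useful to have conditions on the surrounding graph under which the eigenvector is concentrated on a prescribed region.

\begin{thebibliography}{99}

\bibitem{Au} B.~Aupetit, {\em A Primer on Spectral Theory}, Springer, New York, 1991.

\bibitem{BGKS} J.~Banks, J.~Garza-Vargas, A.~Kulkarni, and N.~Srivastava, {\em Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time}, arXiv:1912.08805, 2019.

\bibitem{BF} F.~L. Bauer and C.~T. Fike, {\em Norms and exclusion theorems}, Numer. Math., 2 (1960), pp.~137--141.

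\bibitem{Be} I.~D. Berg, {\em On approximation of normal operators by weighted shifts}, Michigan Math. J., 21 (1975), pp.~377--383.

\bibitem{DS} E.~B. Davies and B.~Simon, {\em Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle}, J. Approx. Theory, 141 (2006), pp.~189--213.

\bibitem{KS} C.~Klymko and G.~Sanders, {\em Detecting highly cyclic structure with complex eigenpairs}, arXiv:1609.05740, 2016.

\bibitem{La} T.~J. Laffey, {\em A constructive version of the Boyle--Handelman theorem on the spectra of nonnegative matrices}, Linear Algebra Appl., 436 (2012), pp.~1701--1709.

\bibitem{LLPP} C.~Lange, S.~Liu, N.~Peyerimhoff, and O.~Post, {\em Frustration index and Cheeger inequalities for discrete and continuous magnetic Laplacians}, Calc. Var. Partial Differential Equations, 54 (2015), pp.~4165--4196.

\bibitem{Me} J.~C. Mehta, {\em Combinatorial and Algebraic Properties of Nonnegative Matrices}, PhD thesis, California Institute of Technology, 2022.

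\bibitem{MS} J.~C. Mehta and L.~J. Schulman, {\em Edge expansion and spectral gap of nonnegative matrices}, in Proc. SODA 2020; arXiv:1909.12497.

\bibitem{Ra} T.~Ransford, {\em Potential Theory in the Complex Plane}, Cambridge University Press, 1995.

\bibitem{Sz} O.~Szehr, {\em Eigenvalue estimates for the resolvent of a non-normal matrix}, J. Spectr. Theory, 4 (2014), pp.~783--813; arXiv:1305.7208.

\bibitem{TZ} S.-H. Tang and M.~Zworski, {\em From quasimodes to resonances}, Math. Res. Lett., 5 (1998), pp.~261--272.

\bibitem{VZ} S.~Vadhan and J.~Zhang, {\em Finding nearly-periodic components in digraphs and Markov chains from the spectrum of rotated Laplacian matrices}, arXiv:2607.11333, 2026.

\bibitem{VCD} H.~Van Lierde, T.~W.~S. Chow, and J.-C. Delvenne, {\em Spectral clustering algorithms for the detection of clusters in block-cyclic and block-acyclic graphs}, J. Complex Networks, 7 (2019); arXiv:1805.00862.

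\bibitem{Ve} E.~Vesentini, {\em On the subharmonicity of the spectral radius}, Boll. Un. Mat. Ital. (4), 1 (1968), pp.~427--429.

\end{thebibliography}

\end{document}
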